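# What a Bounded Gradient Is Worth: Tight Bounds for Nonconvex Heavy-Tailed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent analyses of clipped SGD under heavy-tailed noise and $(L_0,L_1)$-smoothness dispense with the bounded gradient assumption. We ask how much an algorithm could gain from that assumption. Let $T=\Delta L_0/\epsilon^2+\Delta L_1/\epsilon$, where $\Delta$ is the initial gap, and let the noise have $p$-th moment at most $\sigma^p$. If $\|\nabla F\|\le G$, and $G/\epsilon$ and $T$ exceed constants, we prove that the dimension-free complexity of finding an $\epsilon$-stationary point is

$$\Big(1+\frac{\sigma}{\epsilon}\Big)^{\frac p{p-1}}\;T\;\exp\Big(-\Theta\Big(\frac{\epsilon}{G}\sqrt{\log T}\Big)\Big)$$

up to constant factors. At a fixed ratio $G/\epsilon$, the assumption therefore saves more than any power of $\log T$ and less than any power of $T$. The upper bound holds with high probability and extends to federated learning. The lower bound holds for all randomized algorithms. Both apply to exact gradients as well.

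## 1 Introduction

Early guarantees for clipping under heavy tails assumed a bounded raw moment, $\mathbb E\|g(x;\xi)\|^p\le G^p$, for the stochastic gradient [5, 11, 15, 17]. This forces $\|\nabla F\|\le G$ (**the bounded gradient assumption**). Later work bounds only the noise [13]. An et al. [1] study that model together with $(L_0,L_1)$-smoothness [16], in centralized and federated learning (FL), and count the removal of the gradient bound among their main improvements.

The published rates have the same exponent with and without the assumption, which suggests that it is only a convenience for proofs. The known lower bounds do not justify this conclusion. Their hard functions are chains of length $T$ whose gradients reach order $\epsilon\sqrt T$ [2, 4, 12]. A chain shortened to respect the bound $G$ has length only about $(G/\epsilon)^2$, however large the initial gap is.

This leaves three questions.

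**Q1:** Can an algorithm use a bounded gradient to beat the rate that is optimal without it?

**Q2:** How large is the best possible saving, as a function of $G/\epsilon$?

**Q3:** Does the saving carry over to communication rounds in FL?

### 1.1 Contributions

- We give a method that tries to repeat the net displacement of its last $2^j$ blocks of SGD steps in a single jump. It saves a factor $\exp(c(\epsilon/G)\sqrt{\log T})$ with high probability, using only stochastic gradients (Theorem 1).
- Our main result is that no randomized algorithm saves more than $C\exp(C(\epsilon/G)\sqrt{\log T})$ (Theorem 2). For a large constant $G/\epsilon$, this raises the number of necessary stages from a constant to $T^{1-o(1)}$ and determines the order of the $o(1)$.
- We deduce tight bounds under the raw moment assumption (Corollary 1), and obtain the same saving in rounds for FL with arbitrary heterogeneity (Corollary 2).

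## 2 Related Work

### 2.1 Lower bounds for stationary points

Carmon et al. [4] proved the optimality of gradient descent with randomly rotated chains. Arjevani et al. [2] added an oracle that rarely reveals the next link, and Zhang et al. [17] adapted it to heavy tails. Liang and Luo [12] obtained the exact complexity under $(L_0,L_1)$-smoothness without a gradient bound, which is the closest result to ours. Appendix C.3 borrows the rotation, the rare-reveal oracle, and their idea of letting curvature decay with the gradient. The hard function itself is different.

Cutkosky et al. [6] and Kornowski [10] prove lower bounds for Goldstein stationarity of Lipschitz functions. In smooth terms, the bound in [6] requires $G\gtrsim\sqrt{L_0\Delta}$, which is again $G\gtrsim\epsilon\sqrt T$.

### 2.2 Sources of the techniques

Repeating a successful displacement is the pattern move of Hooke and Jeeves [8]. Our analysis of it uses the principle that a Lipschitz curve is almost affine at most scales [3]. Estimating a difference of values from gradients on a segment follows [6, 18]. The lower bound uses the intervals of a Fenwick tree [7], and its dual variables resemble prices in network utility maximization [9].

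## 3 Preliminaries

**Problem setting:** An algorithm starts at $0$ and accesses a differentiable $F:\mathbb R^d\to\mathbb R$ through an oracle. A call at $x$ draws a fresh $\xi$ and returns $g(x;\xi)$.

**Assumption 1 (Bounded gap).** $F(0)-\inf F\le\Delta$.

**Assumption 2 ($(L_0,L_1)$-smoothness).** For some $L_0>0$ and $L_1\ge0$, we have $\|\nabla F(x)-\nabla F(y)\|\le(L_0+L_1\|\nabla F(x)\|)\|x-y\|$ whenever $L_1\|x-y\|\le1$.

**Assumption 3 (Heavy-tailed noise).** $\mathbb E\,g(x;\xi)=\nabla F(x)$ and $\mathbb E\|g(x;\xi)-\nabla F(x)\|^p\le\sigma^p$, where $p\in(1,2]$.

**Assumption 4 (Bounded gradient).** $\|\nabla F(x)\|\le G$ for all $x$.

**Notation:** Put

$$L=L_0+L_1\epsilon,\qquad T=\frac{\Delta L}{\epsilon^2},\qquad \kappa=\frac G\epsilon,\qquad \beta=\Big(1+\frac\sigma\epsilon\Big)^{\frac p{p-1}}.$$

Let $Q$ be the least number of calls with which, in every dimension, some randomized algorithm returns a point with $\|\nabla F\|\le\epsilon$ with probability at least $2/3$ on every instance. The positive constants $c,C,\kappa_0,T_0$, and those in $\mathcal O(\cdot)$, depend at most on $p$.

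## 4 Tight Bounds in the Centralized Setting

### 4.1 Faster high-probability convergence with a bounded gradient

To answer Q1, set

$$\eta=\frac{\epsilon}{8L},\qquad B=\lceil\sqrt T\rceil,\qquad h=\frac{\eta B\epsilon}{20},\qquad b=\big\lceil 128^{\frac p{p-1}}\beta\big\rceil .$$

Let $J$ be the least integer with $2^Jh>4\Delta$, and let $a_j=\frac12-\frac j{4J}$. The routine $\mathrm{Est}(x,u)$, given in Appendix B, estimates $F(x)-F(x+u)$ to within $\epsilon\|u\|/(40\sqrt J)$.

**Algorithm 1** SGD with replayed displacements. Call `Run(J, 0)`.

```
Run(0, x):
    x_0 = x
    for i = 0, ..., B−1:
        ĝ = mean of b oracle calls at x_i
        x_{i+1} = x_i − η ĝ/‖ĝ‖                  (0/0 = 0)
    if Est(x, x_B − x) < 3h/2:
        halt the algorithm and output x_0, ..., x_{B−1}
    return x_B

Run(j+1, x):
    x' = Run(j, x);   u = x' − x;   v = u/(2^j ηB)
    if Est(x', u) ≥ 2^j h (a_j + ‖v‖²/4 + 1/(2√J)):
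        return x' + u
    return Run(j, x')
```

**Theorem 1.** *Let Assumptions 1–4 hold, with $T\ge T_0$ and $1\le\kappa\le\sqrt{\log T}$. Let $\exp(-T^{1/4})\le\delta<1$. With probability at least $1-\delta$, Algorithm 1 halts within*

$$C\beta T\exp\big(-c\sqrt{\log T}/\kappa\big)$$

*oracle calls, and its output satisfies $\frac1B\sum_{i<B}\|\nabla F(x_i)\|\le\epsilon/4$.*

*Proof sketch.* An accepted jump replaces a whole run by one estimate. If a jump is rejected and the next run descends further, the gradient bound forces that run to end far from the jump's target. The path has then turned, which lowers its squared mean velocity. One potential function accounts for both outcomes and gains a factor $1+\Theta(1/(\kappa\sqrt J))$ at each of the $J$ levels. Appendix B gives the proof.

### 4.2 A matching lower bound

The next theorem answers Q2.

**Theorem 2.** *If $T\ge T_0$ and $\kappa\ge\kappa_0$, then*

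$$Q\ge c\,\beta T\exp\big(-C\sqrt{\log T}/\kappa\big).$$

*For $\sigma=0$ this remains true if the oracle also returns $F(x)$.*

*Proof sketch.* A curve that turns into new directions at every scale defeats all jumps. To do so with Lipschitz constant $\kappa$, it must travel a distance $\Lambda\approx\sqrt{\log T}/\kappa$ per unit of descent. Its slope $1/\Lambda$ is then too small.

We replace the curve by all its reparametrizations with speed $e^{-\langle y,\Gamma\rangle}$, where $\Gamma$ is its velocity and $y$ is a bounded nonnegative vector. A Legendre transform in $y$ merges them into one function. Comparing two such transforms restores a constant slope, at a cost of $e^{\mathcal O(\Lambda)}$. A barrier then keeps the curve's clock from running ahead of the directions already found. Appendix C gives the proof.

**Corollary 1.** *For $T\ge T_0$ and $\kappa\ge\kappa_0$,*

$$c\,\beta T e^{-C\sqrt{\log T}/\kappa}\le Q\le C\beta Te^{-c\sqrt{\log T}/\kappa}.$$

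*If Assumptions 3 and 4 are replaced by unbiasedness and $\mathbb E\|g(x;\xi)\|^p\le G^p$, the same bounds hold with $\kappa^{p/(p-1)}$ in place of $\beta$.*

*Proof.* For $\kappa\le\sqrt{\log T}$, use Theorem 1 with $\delta=1/12$, return a uniformly random output point, and apply Markov's inequality. For larger $\kappa$ the exponential factor is of constant order. We then use [12, Theorem 5.1], which gives $\mathbb E\|\nabla F(\hat x)\|\le\epsilon/3$ with $\mathcal O(\beta T)$ calls under Assumptions 1–3.

The raw moment bound implies Assumptions 3 and 4 with noise level $2G$ and gradient bound $G$. Conversely, it follows from them when both parameters equal $G/2$. ∎

**Table 1:** Oracle calls needed to find an $\epsilon$-stationary point.

| Result | Gradient bound | Complexity |
|---|---|---|
| [12], upper bound | not used | $\mathcal O(\beta T)$ |
| [12], lower bound | gradients reach order $\epsilon\sqrt T$ | $\Omega(\beta T)$ |
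| Theorem 1 | $1\le\kappa\le\sqrt{\log T}$ | $\mathcal O(\beta Te^{-c\sqrt{\log T}/\kappa})$ |
| Theorem 2 | every $\kappa\ge\kappa_0$ | $\Omega(\beta Te^{-C\sqrt{\log T}/\kappa})$ |

If $\epsilon\to0$ with all other parameters fixed, the exponential factor tends to one. The saving appears when the gap or the curvature is very large relative to $G/\epsilon$.

## 5 The Federated Setting

To answer Q3, let $F=\frac1m\sum_{i=1}^m f_i$, where client $i$ has an independent oracle for $f_i$ satisfying Assumption 3. Only $F$ must satisfy Assumptions 1, 2 and 4.

**Corollary 2.** *In the parameter range of Theorem 1, its guarantee can be reached with $\mathcal O(Te^{-c\sqrt{\log T}/\kappa})$ communication rounds and $\mathcal O((1+\beta/m)Te^{-c\sqrt{\log T}/\kappa})$ calls per client. For $m\le\beta$ and $\kappa\ge\kappa_0$, the total number of calls is optimal up to the constants in Corollary 1.*

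*Proof.* By Lemma 1 below, the mean of one call per client is an oracle for $F$ with noise level $2\sigma m^{-(p-1)/p}$. This replaces $\beta$ by $\mathcal O(1+\beta/m)$. Each SGD step and each estimate is one nonadaptive batch, so it takes one round. Appendix B bounds their number. For optimality, apply Theorem 2 to identical clients. ∎

## 6 Conclusions and Future Work

A gradient bound reduces the complexity of nonconvex optimization by the factor $\exp(\Theta((\epsilon/G)\sqrt{\log T}))$, at every noise level and tail index. This is a worst-case statement with unoptimized constants, and we make no claim of a practical speedup. The exact constant in the exponent remains open, as does the complexity when $G/\epsilon$ is close to one.

# Appendix

Section A records two standard facts. Section B proves Theorem 1, and Section C proves Theorem 2.

## A Useful Lemmas

**Lemma 1.** *The mean of $n$ independent centered vectors with $\mathbb E\|X_i\|^p\le\sigma^p$ has $L^p$ norm at most $2\sigma n^{-(p-1)/p}$.*

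*Proof.* Symmetrization gives $\mathbb E\|\sum X_i\|^p\le2^p\,\mathbb E(\sum\|X_i\|^2)^{p/2}\le2^pn\sigma^p$. ∎

For a maximum $\Phi$ of finitely many $C^1$ functions, $\partial\Phi$ denotes the convex hull of the gradients of those attaining the maximum.

**Lemma 2 (Moreau envelope; see [14]).** *Let $\Phi$ be a maximum of finitely many functions with $S$-Lipschitz gradients. Then $\Theta(v)=\min_{v'}\{\Phi(v')+S\|v-v'\|^2\}$ is attained at a unique point $v'$, the proximal point. Moreover, $\nabla\Theta(v)=2S(v-v')\in\partial\Phi(v')$, and $\nabla\Theta$ is $6S$-Lipschitz.*

## B Proof of Theorem 1

Since $\Delta/h=160T/B$, we have $2^JB=\mathcal O(T)$ and $J=\Theta(\log T)$. Put $\delta'=\delta/2^{J+2}$. Call an execution of `Run(0,·)` a *block*.

**The estimates.** For $\tau$ uniform on $[0,1]$, the variable $-\langle g(x+\tau u;\xi),u\rangle$ has mean $F(x)-F(x+u)$ and centered $L^p$ norm at most $(2G+\sigma)\|u\|$. Let Est be the median of $\mathcal O(\log(1/\delta'))$ means, each of $\mathcal O(\beta(\kappa\sqrt J)^{p/(p-1)})$ independent copies.

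By Lemma 1 and the Markov and Hoeffding inequalities, Est has the stated accuracy with probability at least $1-\delta'$. For $T\ge T_0$, it costs at most $\beta B/(J+1)$ calls.

**One block.** Write $g_i=\nabla F(x_i)$, and let $e_i$ be the normalized minibatch gradient. Assumption 2 and the choice of $\eta$ give

$$F(x_i)-F(x_{i+1})\ge\eta\big(\langle g_i,e_i\rangle-\|g_i\|/16-\epsilon/16\big).$$

We have $\langle g_i,e_i\rangle\ge\|g_i\|-2\|\hat g-g_i\|$. By Lemma 1, the conditional mean of $\langle g_i,e_i\rangle$ is therefore at least $\|g_i\|-\epsilon/32$. Also $|\langle g_i,e_i\rangle|\le G$. By Azuma's inequality, except with probability $e^{-B/(2048\kappa^2)}\le\delta'$,

$$F(x_0)-F(x_B)\ge\eta B\Big(\frac{15}{16B}\sum_{i<B}\|g_i\|-\frac\epsilon8\Big).\tag{1}$$

There are at most $2^J$ blocks and $2^{J+1}$ estimates. With probability at least $1-\delta$, all estimates are accurate and (1) holds in all blocks. We work on this event.

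A block that returns has decreased $F$ by at least $h$. A block that halts has decreased it by less than $2h=\eta B\epsilon/10$. By (1), its average gradient norm is then at most $\epsilon/4$.

**The potential.** Consider a completed run of level $j$ from $x$ to $x'$ that contains $n$ blocks. Define its slope, velocity and cost by

$$s=\frac{F(x)-F(x')}{2^jh},\qquad v=\frac{x'-x}{2^j\eta B},\qquad \rho=\frac n{2^j}.$$

By induction, $\|v\|\le1$. Put $\gamma=1/(200\kappa\sqrt J)$ and $\mu_j=(1+\gamma)^j/4$.

**Lemma 3.** *Every completed run of level $j$ satisfies*

$$s\ge a_j+\|v\|^2/4+\mu_j\rho^2.\tag{2}$$

*Proof.* For $j=0$ this follows from $s\ge1$. A run of level $j+1$ has two halves, and its triple $(s,v,\rho)$ is the average of their triples $(s_i,v_i,\rho_i)$. An accepted jump counts as a second half with $\rho_2=0$.

The error in the estimated slope of a jump is at most $1/(2\sqrt J)$. Thus an accepted jump satisfies (2) at level $j$, and so both halves always do.

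Let $D=\|v_1-v_2\|$. A rejected jump has slope $s'<a_j+\|v_1\|^2/4+J^{-1/2}$. Comparing its endpoint with that of the second half, Assumption 4 gives $s_2-s'\le20\kappa D$. Together with (2) for the second half, this yields

$$\mu_j\rho_2^2\le21\kappa D+J^{-1/2}.\tag{3}$$

For an accepted jump, (3) is trivial.

Averaging (2) over the halves gives

$$s\ge a_j+\frac{\|v\|^2}4+\mu_j\rho^2+\frac{D^2}{16}+\frac{\mu_j(\rho_1-\rho_2)^2}4.$$

Now use $\rho^2\le2\rho_2^2+(\rho_1-\rho_2)^2/2$, then (3), and then $42\gamma\kappa D\le D^2/16+(84\gamma\kappa)^2$. We obtain

$$\gamma\mu_j\rho^2\le\frac{D^2}{16}+\frac{\mu_j(\rho_1-\rho_2)^2}4+\frac1{4J}.$$

The last two displays give (2) at level $j+1$. ∎

**Counting calls.** Completed runs and accepted jumps decrease $F$. Hence every completed run has $2^jhs\le\Delta<2^Jh/4$. At level $J$ this contradicts $s\ge a_J=1/4$, so the algorithm halts.

At level $j<J$, the same inequality and (2) give $n^2\le2^{J+j}(1+\gamma)^{-j}$. The work before the halting block consists of at most one completed run per level. Summing a geometric series, the number of blocks is

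$$\mathcal O\big(2^J(1+\gamma)^{-J/2}\big)=\mathcal O\big((T/B)\,e^{-\sqrt J/(800\kappa)}\big).$$

Each block has $B$ steps and is followed by at most $J+1$ estimates, for a total of $\mathcal O(\beta B)$ calls. This proves Theorem 1. ∎

## C Proof of Theorem 2

Set

$$C_1=2^{22},\quad a=\max\Big\{\frac{240C_1}\kappa,\frac1{\sqrt{\log_2T}}\Big\},\quad \Lambda=1+a\sqrt{\log_2T},\quad E=e^{2\Lambda},\quad K=\frac{3C_1}a.$$

For large $\kappa_0$ and $T_0$ we have $a\le1/16$. It suffices to prove $Q\ge\beta T/E^{\mathcal O(1)}$.

Let $N\in[\sqrt T,T]$ be a power of two, to be fixed later. Since $E=T^{o(1)}$ and $K^2=\mathcal O(\log T)$, we may assume $N\ge\max\{K^2,C_1E\}$. All bounds written $E^{\mathcal O(1)}$ are independent of $N$. In this section the letter $c$ indexes coordinates.

### C.1 Tilted curves

For $1\le c\le N$, let $\ell_c$ be the largest power of two dividing $c$, and call $c^-=c-\ell_c$ the *parent* of $c$. Define

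$$I_c=[c,c+\ell_c),\qquad\alpha_c=\max\{a,\ell_c^{-1/2}/16\}\qquad(1\le c<N).$$

Also put $I_N=[N,\infty)$, $\alpha_N=1/16$ and $I_0=[0,N)$. Any two of these intervals are nested or disjoint. For $c<N$, the intervals containing the point $c$ are those of $c$ and its ancestors.

With $e_c$ the standard basis of $\mathbb R^N$, let

$$\Gamma(\tau)=\sum_{c\ge1:\ \tau\in I_c}\alpha_ce_c,\qquad w_y(\tau)=e^{-\langle y,\Gamma(\tau)\rangle},\qquad Y_r=\{y\in\mathbb R_+^N:\|y\|\le r\}.$$

A point lies in at most one interval of each length, so $\|\Gamma(\tau)\|\le\Lambda$. For $y\in Y_2$ we therefore have $1/E\le w_y\le1$. We also have $e^{-1/8}w_y(c^-)\le w_y(c)\le w_y(c^-)$.

**Lemma 4.** *Let $y\in Y_2$ and $0\le c\le N$. For every integrable, nonincreasing $\chi\ge0$ on $I_c$,*

$$\tfrac56\,w_y(c)\int_{I_c}\chi\le\int_{I_c}\chi w_y\le w_y(c)\int_{I_c}\chi.$$

*Proof.* The case $c=N$ is trivial. The upper bound holds because $\Gamma(\tau)\ge\Gamma(c)$ coordinatewise on $I_c$.

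For the lower bound, it suffices to treat the indicator of an initial segment $I=[c,c+\lambda)$. A proper descendant $c'$ whose interval meets $I$ has $\ell_{c'}\le c'-c<\lambda$. Intervals of equal length $\ell$ are disjoint, so they contribute at most $\ell\lambda$ to $\sum_{c'}|I_{c'}\cap I|^2$. The whole sum is thus at most $2\lambda^2$.

Hence the mean of $\Gamma-\Gamma(c)$ over $I$ has norm at most $\sqrt2/16$. Jensen's inequality and $e^{-\sqrt2/8}\ge5/6$ finish the proof. ∎

For $t\in\mathbb R$, put $\chi_t(\tau)=\min\{1,(t-\tau)_+\}$ and

$$Z_t(y)=\int_{\mathbb R}(\chi_t-\chi_0)w_y,\qquad \bar w_y(t)=\partial_tZ_t(y)=\int_{t-1}^tw_y.$$

The function $Z_t$ is convex in $y$, because $w_y=1$ wherever $\chi_0\neq0$. For $x\in\mathbb R^N$ and $r\in\{1,2\}$, define

$$H_t(y)=\langle y,x+\mathbf 1\rangle+Z_t(y)+\tfrac12\|y\|^2,\qquad A_r(x,t)=\min_{y\in Y_r}H_t(y).$$

Let $y^{(r)}=y^{(r)}(x,t)$ be the unique minimizer. By strong convexity, it is $1$-Lipschitz in $x$ and $\Lambda$-Lipschitz in $t$. Danskin's theorem gives

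$$\nabla_xA_r=y^{(r)},\qquad\partial_tA_r=\bar w_{y^{(r)}}(t)\in[1/E,1].\tag{4}$$

Write $D_c(y)=\alpha_c\int_{I_c}\chi_tw_y$. The KKT conditions provide $\rho_r\ge1$, with $\rho_r=1$ if $\|y^{(r)}\|<r$, such that

$$D_c(y^{(r)})\le x_c+1+\rho_ry_c^{(r)},\quad\text{with equality if }y_c^{(r)}>0.\tag{5}$$

**Lemma 5.** *For all $x,t,\tau$, we have $w_{y^{(2)}}(\tau)\le\frac65w_{y^{(1)}}(\tau)$.*

*Proof.* If $\|y^{(2)}\|\le1$, the minimizers coincide. Suppose otherwise. Each $y^{(r)}$ minimizes $H_t(y)+(\rho_r-1)\|y\|^2/2$ over $\mathbb R_+^N$. Adding the two optimality inequalities gives

$$(\rho_1-\rho_2)\big(\|y^{(2)}\|^2-\|y^{(1)}\|^2\big)\ge0,$$

so $\rho_1\ge\rho_2$.

Take the smallest interval $I_c\ni\tau$ with $y^{(1)}_c>y^{(2)}_c$. If there is none, the claim is immediate. Otherwise (5) gives $D_c(y^{(2)})<D_c(y^{(1)})$, and Lemma 4 gives $w_{y^{(2)}}(c)\le\frac65w_{y^{(1)}}(c)$. On the smaller intervals containing $\tau$, the coordinates of $y^{(2)}$ dominate those of $y^{(1)}$. The ratio at $\tau$ is therefore no larger than at $c$. ∎

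For $1\le k\le N$, define the barrier

$$P_k(x)=C_1\big(E+\psi(\nu_k(x))\big),\qquad\nu_k(x)=\Big(\sum_{c\ge k}(x_c-1)_+^2\Big)^{1/2},$$

where $\psi(0)=0$ and $\psi'(\nu)=\min\{E\nu,1/a\}$. Thus $\psi(\nu)\ge\frac12\min\{E\nu^2,\nu/a\}$.

The vector $\nabla P_k/C_1$ is the projection of $(E(x_c-1)_+)_{c\ge k}$ onto the ball of radius $1/a$. In particular, $\nabla P_k$ is nonnegative, has norm at most $C_1/a$, and is $C_1E$-Lipschitz.

The next lemma is the central estimate. It says that a large advance of the clock requires a large new coordinate.

**Lemma 6.** *If $\|y^{(2)}(x,t)\|<2$, then $A_2(x,t)<A_2(x,k)+P_k(x)$ for all $1\le k\le N$.*

*Proof.* For $t\le k+1$ this follows from (4), so assume $t>k+1$. Put

$$y=y^{(2)}(x,t),\qquad y'=y^{(2)}(x,k),\qquad w=w_y,\qquad \zeta(\tau)=\langle y-y',\Gamma(\tau)\rangle,$$

so that $w_{y'}=we^\zeta$. Expand $H_k$ around $y$, use $\langle\nabla H_t(y),y'-y\rangle\ge0$, and drop the term $\|y-y'\|^2/2$. This gives

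$$A_2(x,t)-A_2(x,k)\le\int(\chi_t-\chi_k)\,w(1+\zeta)-\int_0^\infty\chi_k\,w(e^\zeta-1-\zeta).\tag{6}$$

We will use the following pointwise bound. If $\Gamma(\tau)\ge\Gamma(c)$, put $u=\langle y,\Gamma(\tau)-\Gamma(c)\rangle\ge0$. Then $w(\tau)=w(c)e^{-u}$ and $\zeta(\tau)\le\zeta(c)+u$, so

$$w(\tau)(1+\zeta(\tau))\le w(c)(1+\zeta(c)_+).\tag{7}$$

With $c=0$, this shows that $[k-1,k]$ and $[t-1,t]$ together contribute at most $2$ to the first integral in (6).

**Decomposition.** Put $c_1=k$ and $c_{i+1}=c_i+\ell_{c_i}$, stopping at $N$. The intervals $I_{c_i}$ partition $[k,\infty)$, and their lengths at least double at each step. Each $c_{i+1}^-$ equals $c_i^-$ or is one of its ancestors. Thus all these parents are at most $k-1$, and $W_i=w(c_i^-)$ is nondecreasing in $i$.

Let $\lambda_i=|I_{c_i}\cap[k,t-1]|$. By (7), piece $i$ contributes at most $\lambda_iW_i(1+\zeta(c_i^-)_+)$ to the first integral.

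**Cancellation.** Consider a parent $c$ with $\zeta(c)>2$. Then $c\ge1$, and the pieces with this parent have total length at most $\ell_c$. The interval $[c^-,c)$ has length $\ell_c$, is an initial segment of $I_{c^-}$, and lies where $\chi_k=1$.

Apply Lemma 4 to $y'$, and apply (7) at $c^-$, using $\zeta(c^-)\le\zeta(c)+1/8$. We get

$$\int_{c^-}^{c}w(e^\zeta-1-\zeta)\ge\ell_cw(c)\Big[\tfrac56e^{\zeta(c)}-e^{1/8}\big(\tfrac98+\zeta(c)\big)\Big]\ge\ell_cw(c)\zeta(c).$$

These intervals are disjoint for distinct parents. The second integral in (6) therefore cancels every term $\lambda_iW_i\zeta(c_i^-)$ with $\zeta(c_i^-)>2$. Writing $g=\max_i\lambda_iW_i$, we conclude that

$$A_2(x,t)-A_2(x,k)\le2+3\sum_i\lambda_iW_i\le2+9g.\tag{8}$$

The last step holds because the nonzero terms, except the final one, at least double.

**A large coordinate.** If $g\le2$, we are done. Otherwise take $i$ attaining $g$, so that $\lambda_i>2$.

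If $c_i<N$, choose a power of two $\ell$ with $2\ell\le\lambda_i<4\ell$, and let $c=c_i+\ell$. This is a child of $c_i$ with $\ell_c=\ell$ and $I_c\subset[k,t-1]$. Lemma 4 gives $D_c(y)\ge\alpha_c\ell W_i/2$, and hence

$$D_c(y)\ge\max\big\{ag/8,\ \sqrt{g/E}/64\big\}.$$

If $c_i=N$, the same bound holds directly with $c=N$.

Since $\rho_2=1$, (5) gives $D_c(y)\le x_c+3\le\nu_k(x)+4$. If $\nu_k\le4$, it follows that $g\le2^{18}E$. If $\nu_k>4$, it follows that $g\le2^{15}\psi(\nu_k)$. In both cases $2+9g<P_k(x)$, and (8) proves the lemma. ∎

### C.2 A Lipschitz chain with no small subgradient

By (4), for each $z\in\mathbb R$ the equation $A_1(x,t)=z$ has a unique solution $t(z,x)$. For $u=(z,x)\in\mathbb R^{N+1}$, define

$$M_0(u)=A_2(x,t(z,x)),\qquad M_k(u)=A_2(x,k)+P_k(x)\quad(1\le k\le N),$$

$$\Phi(u)=z-2\min_{0\le k\le N}M_k(u).$$

With $y^{(1)},y^{(2)}$ evaluated at $(x,t(z,x))$, implicit differentiation and Lemma 5 give

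$$\nabla M_0=\big(q,\ y^{(2)}-qy^{(1)}\big),\qquad q=\frac{\bar w_{y^{(2)}}(t)}{\bar w_{y^{(1)}}(t)}\in(0,6/5].\tag{9}$$

For $k\ge1$, the vector $\nabla M_k$ has zero $z$-component and nonnegative $x$-components. These formulas show that $\Phi$ is $K$-Lipschitz. Since $A_r(0,0)=0$, we have $\Phi(0)=0$.

The map $t(z,x)$ is $2E$-Lipschitz. The function $\bar w_y(t)\ge1/E$ is $\Lambda$-Lipschitz in $y$ and $1$-Lipschitz in $t$. Consequently, all the functions $z-2M_k$ have $S$-Lipschitz gradients for some $S=E^{\mathcal O(1)}$. We take $S\ge2C_1E$ and put $\omega=\lfloor C_1E^2\rfloor+1$.

**Lemma 7.** *Let $u=(z,x)$ and $\xi\in\partial\Phi(u)$.*

*(a) $\|\xi\|\ge1/4$.*

*(b) Let $1\le s\le N$. On the set where $|x_c|<1$ for all $c\ge s$, the function $\Phi$ is at least $-2N$ and does not depend on the coordinates $c\ge s+\omega$.*

*(c) $|\xi_c|\le7+S(x_c-1)_+$ for every $c\ge1$. The components $\xi_c$ with $x_c\le1$ have joint norm at most $7$.*

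*(d) $\langle\xi,u\rangle\ge\Phi(u)-C'$, where $C'$ does not depend on $u$.*

*Proof.* (a) By (9), there are $\lambda\in[0,1]$ and a vector $v\ge0$ such that

$$\xi_z=1-2\lambda q,\qquad\xi_x=-2\lambda\big(y^{(2)}-qy^{(1)}\big)-v.$$

Suppose first that $\|y^{(2)}\|=2$. Either $|\xi_z|\ge1/2$, or $\lambda\ge1/5$. In the latter case,

$$\|\xi_x\|\ge-\langle\xi_x,y^{(2)}\rangle/2\ge2\lambda(2-q)\ge1/4.$$

Suppose next that $\|y^{(2)}\|<2$. By Lemma 6, only $M_0$ is active, so $\lambda=1$ and $v=0$. If $\|y^{(2)}\|\le1$, then $y^{(1)}=y^{(2)}$, so $q=1$ and $\xi_z=-1$. Otherwise $\|\xi_x\|\ge2-2q=1+\xi_z$, which gives $\|\xi\|\ge1/2$.

(b) On this set $P_s=C_1E$, so (4) gives $M_s<A_2(x,s+\omega)$. We may therefore discard every $M_k$ with $k>s+\omega$, and replace $t(z,x)$ by $\min\{t(z,x),s+\omega\}$, without changing $\Phi$.

Let $t\le s+\omega$ and $c\ge s+\omega$. Then $Z_t$ does not involve $y_c$, and $x_c+1>0$. Hence $y_c^{(r)}=0$, and $A_r(x,t)$ does not depend on $x_c$. Neither does any $P_k$. This proves the independence.

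Finally, $z=A_1\ge A_2\ge\min_kM_k$ at $t(z,x)$, and $A_2(x,s)\le H_s(0)=s$. Thus $\Phi\ge-M_s\ge-s-C_1E\ge-2N$.

(c) Apart from the terms $-2\nabla P_k$, the $x$-gradient of each $z-2M_k$ has norm at most $2(2+6/5)<7$. The claim follows from the description of $\nabla P_k$.

(d) The function $\bar w_y(t)$ is constant for $t\le0$ and for $t\ge N+1$. Hence

$$A_r-\langle y^{(r)},x\rangle=t\,\bar w_{y^{(r)}}(t)+\mathcal O(N).$$

With (9) and $z=A_1$, this gives $\langle\nabla M_0,u\rangle=M_0+\mathcal O(N)$. Also, $\langle\nabla P_k,x\rangle\le(C_1/a)(\nu_k+\sqrt N)$, which exceeds $P_k$ by at most a constant. So $\langle\nabla M_k,u\rangle-M_k$ is bounded above for every $k$. Averaging over the active indices proves (d). ∎

### C.3 Smoothing, noise and rotation

Put $\varphi(v)=N\log(1+e^{2+v/N})$. Then $0<\varphi'\le1$ and $0\le\varphi''\le\varphi'/N$. Also $\varphi'\ge1/2$ on $[-2N,\infty)$. Fix $D\ge2N$ with $\varphi'(-D)\le L_0/L$.

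For a large $R$, let $\Theta(u,r)$ be the envelope from Lemma 2 of $\max\{\Phi(u),\,2Kr-R\}$. For a matrix $U$ with orthonormal columns $U_0,\dots,U_N\in\mathbb R^d$, where $U_0$ corresponds to $z$, define

$$r(X)=\sqrt{1+\|X\|^2},\qquad\theta_U(X)=\Theta(U^\top X,r(X)),\qquad f_U=\varphi\circ\theta_U.$$

Let $U^{<s}$ denote $U$ with the columns of index at least $s$ replaced by zero. Let $s(X)\in\{1,\dots,N+1\}$ be the least $s$ such that $|\langle U_c,X\rangle|\le1/2$ for all $s\le c\le N$.

**Lemma 8.** *For $R$ large enough, independently of $d$ and $U$, the following hold.*

*(a) $\|\nabla\theta_U\|\le2K$, the gradient is $\mathcal O(S)$-Lipschitz, and $\theta_U(0)\le0$.*

*(b) $\|\nabla\theta_U(X)\|\ge1/10$ whenever $\theta_U(X)\ge-D$.*

*(c) If $r(X)>R_1:=3K+R/K$, then $\theta_U(X)=2Kr(X)-R-K^2/S\ge0$. The same holds for every $U^{<s}$.*

*(d) Replacing $U$ by $U^{<k}$, with $k\ge s(X)+\omega$, changes neither $f_U(X)$ nor $\nabla f_U(X)$. If $s(X)\le N$, then $\theta_U(X)\ge-2N$.*

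*(e) With $s=s(X)$, we have $\|\nabla f_U(X)-\nabla f_{U^{<s}}(X)\|\le V$, where $1\le V=E^{\mathcal O(1)}$.*

*Proof.* Let $(u',r')$ be the proximal point of $(u,r)=(U^\top X,r(X))$. It lies within distance $K/S\le K$ of $(u,r)$. For some $\lambda\in[0,1]$ and $\xi\in\partial\Phi(u')$,

$$\nabla\theta_U(X)=\lambda U\xi+\mu X/r,\qquad\mu=2K(1-\lambda).$$

Since $|\Phi(u')|\le K(r+K)$, the radial piece is inactive when $r<R/(3K)-K$. It is the only active piece when $r>R_1$. The latter fact gives (c). The former gives $\mu\|\nabla^2r\|\le\mu/r\le1$ for large $R$, and (a) follows from Lemma 2.

For (b), Lemma 7(a) gives

$$\|\nabla\theta_U\|\ge\lambda/4-\mu\ge1/4-9\mu/8,$$

which suffices when $\mu\le0.11$. If $\mu>0.11$, then $r\ge R/(3K)-K$. When $\lambda>0$, the piece $\Phi$ is active, so $\Phi(u')\ge-D-K^2$. Lemma 7(d) then gives $\langle\xi,u\rangle\ge-D-C'-2K^2$. For large $R$, we conclude that $\langle\nabla\theta_U,X\rangle/\|X\|\ge\mu-0.01\ge1/10$.

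For (d), consider the slab where $|x_c|\le1/2$ for all $c\ge s$. For these coordinates, Lemmas 2 and 7(c) show that the proximal point satisfies

$$|x_c'|\le\tfrac12+\tfrac7{2S}+\tfrac12(x_c'-1)_+.$$

This forces $|x'_c|<1$. By Lemma 7(b), throughout the slab we have $\partial_c\Theta=0$ for $c\ge s+\omega$, and $\Theta\ge-2N$ if $s\le N$. This proves (d).

For (e), first replace $U$ by $U^{<s+\omega}$. The two arguments of $\varphi\circ\Theta$ then differ by at most $\sqrt\omega$. The gradient of $\varphi\circ\Theta$ is $\mathcal O(S)$-Lipschitz, because $K^2\le N$. By Lemma 7(c), its components with $c\ge s$ have joint norm at most $7$ on the slab. Hence $V=\mathcal O(S\sqrt\omega)$ suffices. ∎

**The objective.** Define

$$F(X)=40\epsilon\varrho\,f_U(X/\varrho),\qquad\varrho=C_2S\epsilon/L,$$

where $C_2$ is a large numerical constant. Then $\|\nabla F\|\le80K\epsilon\le G$, so Assumption 4 holds.

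The local Lipschitz constant of $\nabla f_U$ is at most $\mathcal O(S)\,\varphi'(\theta_U)$. Lemma 8(b) and the choice of $D$ give

$$\varphi'(\theta_U)\le\min\{1,\ L_0/L+10\|\nabla f_U\|\}.$$

Averaging these two bounds with weights $L_0/L$ and $L_1\epsilon/L$ gives $L\varphi'(\theta_U)\le2L_0+L_1\|\nabla F\|$ at corresponding points. For large $C_2$, the local Lipschitz constant of $\nabla F$ is therefore at most $(L_0+L_1\|\nabla F\|)/2$. Grönwall's inequality along a segment yields Assumption 2.

Since $f_U\ge0$ and $f_U(0)\le3N$, the gap is at most $120\epsilon\varrho N$. Let $N$ be the largest power of two not exceeding $T/(120C_2S)$. Then Assumption 1 holds, and $N\ge\sqrt T$ for $T\ge T_0$.

**The oracle.** We describe the oracle for $f_U$. The oracle for $F$ rescales its input and multiplies its output by $40\epsilon$. Let

$$\pi=\min\big\{1,(80\epsilon V/\sigma)^{p/(p-1)}\big\},$$

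with $\pi=1$ if $\sigma=0$. At $X$, put $s=s(X)$, draw $\iota\sim\mathrm{Bernoulli}(\pi)$, and return

$$\nabla f_{U^{<s}}(X)+\frac\iota\pi\big(\nabla f_U(X)-\nabla f_{U^{<s}}(X)\big).$$

This is unbiased, and it is exact when $\pi=1$. Otherwise, Lemma 8(e) bounds the $p$-th moment of the scaled noise by $2\pi^{1-p}(40\epsilon V)^p\le\sigma^p$. Thus Assumption 3 holds.

**Hardness.** Draw $U$ uniformly at random. Consider an algorithm making $n\le N/(10\omega\pi)$ calls, and condition on its random seed. Let $\iota_1,\dots,\iota_n$ be the oracle's coins. Put $k_1=1$ and $k_{i+1}=k_i+\omega\iota_i$.

Simulate the algorithm, answering call $i$ with $U^{<k_{i+1}}$ in place of $U$. Let $X_1,\dots,X_n$ be the simulated queries and $X_{n+1}$ the output. Then $X_i$ depends only on the coins and on $U^{<k_i}$. Given these, each $U_c$ with $c\ge k_i$ is uniform on the unit sphere of a subspace of dimension at least $d-N$.

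By Chebyshev's inequality and a union bound, except with probability $4(n+1)NR_1^2/(d-N)$, every $i$ satisfies

$$r(X_i)>R_1\qquad\text{or}\qquad s(X_i)\le k_i.\tag{10}$$

Choose $d$ so that this probability is at most $1/10$. On the event (10), Lemma 8(c,d) shows by induction that the simulated and true runs coincide. When $\pi=1$, the function values coincide too.

By Markov's inequality, $k_{n+1}\le N$ with probability at least $9/10$. So with probability at least $4/5$, the true output satisfies $\theta_U\ge-2N$. At such a point, Lemma 8(b) gives $\|\nabla f_U\|\ge1/20$, that is, $\|\nabla F\|\ge2\epsilon$.

Some fixed $U$ therefore makes the algorithm fail with probability at least $4/5$. Since $1/\pi\ge\beta/(160V)^{p/(p-1)}$, we conclude that

$$Q>\frac N{10\omega\pi}\ge\frac{\beta T}{E^{\mathcal O(1)}}=\Omega\Big(\beta T\exp\big(-C\sqrt{\log T}/\kappa\big)\Big).$$

This proves Theorem 2. ∎
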